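# A SHORT PROOF OF FINITE TERMINATION FOR ADAPTIVE SPATIAL BRANCH-AND-BOUND WITH ODE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of a theorem of Habeck, Pfetsch and Ulbrich on mixed-integer optimization with ordinary differential equation (ODE) constraints: their adaptive spatial branch-and-bound algorithm stops with an approximately feasible and optimal point, or correctly reports infeasibility. The hypotheses are theirs. They require uniformly convergent bounds on the unique ODE solution, exhaustive branching, convergent underestimators, and a cutting loop that is finite on a fixed grid and eventually meets the ODE tolerance along every infinite branch. The proof uses no auxiliary lemma, no intermediate optimization problem and no comparison of the grids at different nodes. We also shorten the verification of the ODE-related hypotheses for stationary gas transport in horizontal pipes with constant friction and Mach number at most 0.8, under the original step size bound.

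## 1. Introduction

In this paper we revisit the convergence analysis of a global solution method for the problem

$$
\begin{aligned}
\min\quad & C(x,y^0,y^S,z)\\
\text{s.t.}\quad & G(x,y^0,y^S,z)\le 0,\\
& \partial_s y(s)=f\big(s,x,y(s)\big),\quad s\in[0,S],\\
& y(0)=y^0,\quad y(S)=y^S,\\
& (x,y^0,y^S,z)\in W:=X\times Y^0\times Y^S\times Z.
\end{aligned}\tag{1}
$$

Here $X\subset\mathbb R^d$ and $Y^0,Y^S\subset\mathbb R^n$ are polytopes, $Z\subset\mathbb Z^m$ is finite, and $C$, $G$, $f$ are continuously differentiable. Such problems arise in networks, where the state of a pipe matters only at its two ends.

Habeck, Pfetsch and Ulbrich [5] solve (1) by spatial branch-and-bound. They enclose $y(S)$ between two numerical approximations and refine the grid on demand. Their main result [5, Theorem 2.6] says that this method is finite and correct up to prescribed tolerances, under assumptions on the enclosures, the cuts, the underestimators and the branching rule. In Section 2 we recall these assumptions and prove the theorem in full, in three short steps.

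Section 3 is not needed for that proof. It treats the application to horizontal gas pipes [5, Corollary 4.11], where a scaling argument reduces the analysis of the numerical schemes to two functions of one variable.

### 1.1. Literature Review

It is classical to prove termination of branch-and-bound by excluding an infinite sequence of nested nodes, see Horst and Tuy [6] and Locatelli and Schoen [9]. Kirst and Füllner [8] study termination through convergent upper bounds. For ODE constraints, Papamichail and Adjiman [10] prove convergence of a spatial branch-and-bound method. Schmidt et al. [11] and Grübel et al. [3] prove finite termination for methods that solve a sequence of mixed-integer linear relaxations of Lipschitz constraints. These results concern other algorithms.

The closest work is [5] itself, and we know of no simpler proof of its theorem. There, one lemma transfers approximate solutions from an intermediate problem on a fixed grid to (1), and another shows that the work at each node is finite. The main proof then shows that the grid becomes constant along an infinite branch. Correctness is derived from the leaves of the tree, with cases according to the output and the feasibility of (1).

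We keep two ideas from that proof: the reason why the work at a node is finite, and the contradiction along an infinite branch, which the form of the hypotheses dictates. The rest is removed or replaced.

- The grid need not become constant along a branch, because the acceptance test only involves the current grid.
- The intermediate problem and the transfer lemma give way to one inequality at the accepted point.
- Looking at the last node that contains a given feasible point proves ε-optimality and justifies the answer "infeasible" at once.

In Section 3 we use perspective functions [1, Section 3.2.6], the Hermite–Hadamard inequality, and Kelley's argument for cutting planes [7]; see Göß et al. [2] for related packing estimates. The idea of bounding the pressure by the midpoint and trapezoidal rules is due to [5]. Describing stationary flow by its Mach number is standard, and Gugat et al. [4] analyze the exact stationary states. We apply this scaling to the numerical schemes.

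## 2. Solution Method

In this section we state the setting of [5] and then prove the theorem. We write $w=(x,y^0,y^S,z)$ and fix tolerances $\varepsilon,\delta_1,\delta_2>0$. Inequalities, absolute values and the addition of scalars are understood componentwise.

**Assumption 1.** *For each $(x,y^0)\in X\times Y^0$, the ODE in (1) has exactly one solution on $[0,S]$ with $y(0)=y^0$.*

Let $F(w)$ be the value of this solution at $S$. Then (1) becomes

$$
C^*:=\inf\{\,C(w)\mid w\in W,\ G(w)\le0,\ y^S=F(w)\,\},\tag{2}
$$

with $\inf\emptyset=\infty$. Like $F$, the functions in the next assumption depend on $w$ only through $(x,y^0)$. The vector $N\in\mathbb N^n$ holds the grid sizes.

**Assumption 2.** *We are given bounds $F^\ell(w,N)\le F(w)\le F^u(w,N)$ whose $i$-th components tend to $F_i$ uniformly on $X\times Y^0$ as $N_i\to\infty$, for $i=1,\dots,n$.*

**Definition 2.1.** *A point $w\in W$ is $(\varepsilon,\delta)$-optimal for (2) if*

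$$
G(w)\le\delta,\qquad |y^S-F(w)|\le\delta,\qquad C(w)\le C^*+\varepsilon .
$$

### 2.1. Adaptive Spatial Branch-and-Bound

A *node* is a product $\mathcal F\subseteq W$ of three polytopes and a subset of $Z$. Its convex relaxation is

$$
\min\{\,\alpha\mid w\in\operatorname{conv}\mathcal F,\ \ \check C(w)\le\alpha,\ \ \check G(w)\le0,\ \ \check F^\ell(w)\le y^S\le\hat F^u(w)\,\}.\tag{3}
$$

As in [5], relaxations are solved exactly. The functions $\check C$ and $\check G$ are convex underestimators of $C$ and $G$ on $\mathcal F$. The last constraint collects the cuts generated so far, if any. Each cut is valid on $\mathcal F$ for $F^\ell(w,N)\le y^S\le F^u(w,N)$, with the $N$ for which it was generated. Hence

$$
(C(w),w)\text{ is feasible for (3) whenever }w\in\mathcal F\text{ is feasible for (2).}\tag{4}
$$

The ODE constraint is checked by the test

$$
F^\ell(w,N)-\delta_1\le y^S\le F^u(w,N)+\delta_1.\tag{5}
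$$

The following are Algorithms 2 and 3 of [5]. We leave the choice of the branching variable open, which includes the choices allowed there.

**Algorithm 1** (Adaptive relaxation of a node)

1. Start from some relaxation (3), for example with the cuts of the parent node.
2. If (3) is infeasible, return "infeasible". Otherwise let $(\tilde\alpha,\tilde w)$ be an optimal solution.
3. While $F_i^u(\tilde w,N)-F_i^\ell(\tilde w,N)>\delta_2$ for some $i$, increase $N_i$ for all such $i$.
4. If $(\tilde w,N)$ satisfies (5), return $(\tilde\alpha,\tilde w)$.
5. Select a most violated component of (5). Either improve its estimator by a cut and go to Line 2, or return $(\tilde\alpha,\tilde w)$ with the message "branch".

**Algorithm 2** (Adaptive spatial branch-and-bound)

1. Choose $N$, and set $\mathcal U\leftarrow\infty$ and $\mathcal L\leftarrow\{W\}$.
2. If $\mathcal L=\emptyset$, stop. Return $\bar w$ if $\mathcal U<\infty$, and "infeasible" otherwise.
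3. Remove a node $\mathcal F$ from $\mathcal L$, construct $\check C$ and $\check G$, and call Algorithm 1. If it returns "infeasible", go to Line 2.
4. If $\tilde w\in W$, $G(\tilde w)\le\delta_1$, $(\tilde w,N)$ satisfies (5), and $C(\tilde w)<\mathcal U$, set $\bar w\leftarrow\tilde w$ and $\mathcal U\leftarrow C(\tilde w)$.
5. If $\tilde\alpha<\mathcal U-\varepsilon$, split $\mathcal F$ into two nodes with union $\mathcal F$ and add them to $\mathcal L$.
6. Go to Line 2.

Since the cuts, the underestimators and the branching rule are unspecified, [5] imposes the following requirements on them.

**Assumption 3.** *Algorithm 1 cannot perform infinitely many iterations with one and the same $N$.*

Moreover, let $\mathcal F_0\supseteq\mathcal F_1\supseteq\cdots$ be any infinite path in the tree generated by Algorithm 2. At $\mathcal F_k$, denote the underestimators by $\check C_k,\check G_k$, the returned pair by $(\tilde\alpha^k,\tilde w^k)$, and the final grid by $N^k$. Every such path is required to satisfy

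$$
\operatorname{diam}\mathcal F_k\to0,\tag{6}
$$

$$
\sup_{w\in\mathcal F_k}\max\big\{|C(w)-\check C_k(w)|,\ \|G(w)-\check G_k(w)\|_\infty\big\}\to0,\tag{7}
$$

$$
(\tilde w^k,N^k)\text{ satisfies (5) for all large }k.\tag{8}
$$

These are Conditions (7), (10) and (11) of [5].

**Theorem 2.2** ([5, Theorem 2.6]). *Under Assumptions 1–3 and Conditions (6)–(8), Algorithm 2 stops after finitely many steps. It either returns an $(\varepsilon,\delta_1+\delta_2)$-optimal point for (2) or correctly reports that (2) is infeasible.*

*Proof. Termination.* By uniform convergence, Line 3 of Algorithm 1 increases $N_i$ only while $N_i$ is below a fixed threshold. Thus $N$ changes finitely often during a call, and the call ends by Assumption 3.

If Algorithm 2 does not stop, its binary tree is therefore infinite. Passing repeatedly to a child with infinitely many descendants gives an infinite path $(\mathcal F_k)$. Let $k$ be large. By (6), the integer factor of $\mathcal F_k$ is a single point, so $\tilde w^k\in\operatorname{conv}\mathcal F_k=\mathcal F_k$. By (7) and the constraints of (3), we have $G(\tilde w^k)\le\delta_1$ and $C(\tilde w^k)\le\tilde\alpha^k+\varepsilon$. By (8), the test (5) is passed. Hence, after Line 4 of Algorithm 2,

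$$
\mathcal U\le C(\tilde w^k)\le\tilde\alpha^k+\varepsilon .
$$

So $\mathcal F_k$ is not split, a contradiction.

*Optimality.* Let $w$ be feasible for (2), and consider the last processed node containing $w$. By (4), Algorithm 1 returns a value $\tilde\alpha\le C(w)$ there. The node is not split, since a child would contain $w$. As $\mathcal U$ never increases, its final value satisfies

$$
\mathcal U\le\tilde\alpha+\varepsilon\le C(w)+\varepsilon .
$$

Thus $\mathcal U=\infty$ occurs only if no feasible $w$ exists, and otherwise $C(\bar w)=\mathcal U\le C^*+\varepsilon$.

*Feasibility.* When $\bar w$ was accepted, it satisfied $\bar w\in W$, $G(\bar w)\le\delta_1$ and (5). Since $F$ lies between $F^\ell$ and $F^u$, we obtain for the grid $N$ of that moment

$$
|\bar y^S-F(\bar w)|\le\delta_1+F^u(\bar w,N)-F^\ell(\bar w,N)\le\delta_1+\delta_2,
$$

where the last step is Line 3 of Algorithm 1. ∎

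**Remark 2.3.** *The proof never compares the grids of two nodes. It therefore applies, under the same hypotheses, if $N$ is coarsened or reset between calls of Algorithm 1. It also does not use that the infimum in (2) is attained.*

## 3. Application – Stationary Gas Transport

In this section we verify Assumptions 1–3 and derive Condition (8) from (6) for the gas model of [5, Sections 4.1–4.3].

### 3.1. The Model

The variable $w$ now consists of the pressures at the vertices of a directed graph, the flows on its arcs, and binary decisions. Pressures and flows lie in bounded intervals, and the lower pressure bounds are positive. On a horizontal pipe $a=(u,v)$ with flow $q$, the end pressures are coupled by

$$
\partial_sp=-\frac{\lambda c^2q|q|\,p}{2D(A^2p^2-c^2q^2)},\qquad p(0)=p_u,\quad p(L)=p_v .
$$

The length $L$, diameter $D$, cross section $A$, friction coefficient $\lambda$ and speed of sound $c$ are positive constants. All other constraints are collected in $G\le0$. They include $5cq\le4Ap_v$ and $-5cq\le4Ap_u$, which bound the Mach number by $0.8$. As in [5], these linear inequalities belong to every relaxation.

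Let $p_{in}$ and $p_{out}$ be the upstream and downstream pressures, and put $r:=c|q|/A$. Then $\xi:=(p_{out},r)$ lies in the convex set

$$
\mathcal D:=\{(p,r)\mid p>0,\ 0\le r\le\tfrac45p\}.
$$

For $r=0$ the pressure is constant, and the orientation is immaterial. For $r>0$, let $t$ be $\lambda/(2D)$ times the distance from the downstream end. The reciprocal Mach number $\eta:=p/r$ satisfies

$$
\partial_t\eta=g(\eta):=\frac12\Big(\frac1{\eta-1}+\frac1{\eta+1}\Big),\qquad 0\le t\le\Lambda:=\frac{\lambda L}{2D}.\tag{9}
$$

This equation does not contain the flow. On $I:=[\frac54,\infty)$ we have

$$
0<g\le\tfrac{20}9,\qquad 0<-g'\le\tfrac{656}{81}<8.1,\qquad g''>0.\tag{10}
$$

In particular, (9) has a unique solution for every initial value in $I$, and this solution stays in $I$. So Assumption 1 holds, and the pipe constraint reads $p_{in}=F(\xi)$.

The upstream pressures take the role of $y^S$. Which end is upstream depends on $w$. This does not affect the proof of Theorem 2.2, which uses $y^S$, $F$, $F^\ell$ and $F^u$ only as functions of $w$, evaluated at feasible points of (2) or (3).

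### 3.2. Bounds for the Inflow Pressure

Let $\tau:=\Lambda/N$, and define

$$
\mu(\eta):=\eta+\tfrac\tau2g(\eta),\qquad\psi(\eta):=\eta-\tfrac\tau2g(\eta).
$$

The function $\psi$ is an increasing concave bijection from $(1,\infty)$ to $\mathbb R$. One step of the explicit midpoint rule and of the trapezoidal rule for (9) is given by

$$
M(\eta):=\eta+\tau g(\mu(\eta))\qquad\text{and}\qquad T(\eta):=\psi^{-1}(\mu(\eta)),
$$

respectively. Let $\Phi(\eta)$ denote the exact step. From now on we require $\tau\le0.08$, which is the bound $L/N\le0.16\,D/\lambda$ of [5, Lemma 4.7].

**Lemma 3.1.** *For $0<\tau\le0.08$, the maps $M$ and $T$ are convex on $I$, have derivatives in $[0,1]$, and satisfy*

$$
\eta\le M(\eta)\le\Phi(\eta)\le T(\eta)\le\eta+\tau g(\eta)\le M(\eta)+9\tau^2 .
$$

*Proof.* We omit the argument $\eta$ of $\mu$, $M$, $\Phi$ and $T$. The solution $y$ of (9) with $y(0)=\eta$ satisfies $y''=g'g<0$ and $y'''=g''g^2+(g')^2g>0$. Hence $y(\tau/2)\le\mu$, and $y'$ is convex. The mean of a convex function over an interval lies between its midpoint value and the average of its end values. As $g$ decreases, this gives

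$$
\tau g(\mu)\le\tau g\big(y(\tfrac\tau2)\big)\le\Phi-\eta\le\tfrac\tau2\big(g(\eta)+g(\Phi)\big).
$$

Thus $\eta\le M\le\Phi$ and $\psi(\Phi)\le\mu$, that is, $\Phi\le T$. Furthermore, $T-\eta=\frac\tau2(g(\eta)+g(T))\le\tau g(\eta)$, and (10) yields $g(\eta)-g(\mu)\le8.1\cdot\frac\tau2\cdot\frac{20}9=9\tau$. This proves the inequalities.

Put $b:=-\frac\tau2g'(\eta)\in(0,0.324]$, so that $\mu'=1-b$. By (10), both $M'=1+\tau g'(\mu)(1-b)$ and $T'=(1-b)/\psi'(T)$ lie in $[0,1]$. The map $T$ is convex, since $\mu$ is convex and $\psi^{-1}$ is increasing and convex.

Finally, with $\rho:=-g''/g'>0$,

$$
M''=\tau\,|g'(\mu)|\,\big[(1-b)^2\rho(\mu)-b\,\rho(\eta)\big].
$$

The function $(\eta^2-1)\rho(\eta)=2\eta+4\eta/(\eta^2+1)$ increases on $I$, because its derivative is at least $2-4/(\eta^2+1)>0$. Since $0\le\mu-\eta\le\frac4{45}$, we get

$$
\frac{\rho(\eta)}{\rho(\mu)}\le\frac{\mu-1}{\eta-1}\cdot\frac{\mu+1}{\eta+1}\le\frac{61}{45}\cdot\frac{421}{405}<1.41 .
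$$

Now $1.41\,b\le0.45684<0.676^2\le(1-b)^2$ shows $M''>0$. ∎

Both schemes commute with the linear changes of variables leading to (9). Writing $M^N$ and $T^N$ for the $N$-fold iterates, the bounds of [5] are therefore

$$
p^\ell(\xi,N)=r\,M^N(p/r),\qquad p^u(\xi,N)=r\,T^N(p/r),\qquad \xi=(p,r)\in\mathcal D,
$$

with the value $p$ for $r=0$.

**Corollary 3.2.** *If $\Lambda/N\le0.08$, then $p^\ell\le F\le p^u\le p^\ell+9\Lambda^2r/N$ on $\mathcal D$. Both bounds are convex and differentiable in $\xi$, and their gradients are bounded in norm by a constant $K$ independent of $N$.*

*Proof.* Induction with Lemma 3.1 gives $M^N\le\Phi^N\le T^N\le M^N+9N\tau^2$, which is the first claim. It also shows that $H\in\{M^N,T^N\}$ is convex, with $0\le H'\le1$ and $\eta\le H(\eta)\le\eta+\Lambda g(\eta)$.

For $r>0$, the function $rH(p/r)$ is the perspective of a convex function and hence convex. Its gradient is $(H'(\eta),\,H(\eta)-\eta H'(\eta))$. The second entry is nonnegative and has derivative $-\eta H''\le0$, so it is at most $H(\frac54)\le\frac54+\frac{20}9\Lambda$.

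The estimate $0\le rH(p/r)-p\le\Lambda r^2p/(p^2-r^2)$ shows differentiability at $r=0$, with gradient $(1,0)$. Convexity extends to $r=0$ by continuity. ∎

Since the flows are bounded, Assumption 2 follows for these grids. We take one constant $K$ for all pipes. Then $p^\ell$ and $p^u$ are $K$-Lipschitz on $\mathcal D$.

### 3.3. Adaptive LP-Relaxation

In [5, Algorithm 4], Line 5 of Algorithm 1 treats the most violated pipe as follows.

(a) If the flow interval of the pipe has $0$ in its interior, return "branch". If the node is then split, it is split at $q=0$.

Otherwise the orientation is fixed, and the bounds of the node confine $\xi$ to a polytope $R\subset\mathcal D$. We omit $N$ from the notation.

(b) If $\tilde p_{in}<p^\ell(\tilde\xi)-\delta_1$, add the cut $p_{in}\ge p^\ell(\tilde\xi)+\nabla p^\ell(\tilde\xi)^\top(\xi-\tilde\xi)$.

(c) If $\tilde p_{in}>p^u(\tilde\xi)+\delta_1$, add a violated linear piece of $p_{in}\le\hat p^u(\xi)$, where $\hat p^u$ is the concave envelope of $p^u$ on $R$. If no piece is violated, return "branch".

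These cuts are valid by Corollary 3.2. The envelope has finitely many pieces: as $p^u$ is convex, the graph of $\hat p^u$ is the upper boundary of the convex hull of the points $(\xi,p^u(\xi))$ with $\xi$ a vertex of $R$.

**Corollary 3.3** ([5, Corollary 4.11]). *Apply Algorithm 2 with rules (a)–(c) to the model of Section 3.1, starting with $L/N\le0.16\,D/\lambda$ on each pipe. If (6) and (7) hold, the algorithm stops with an $(\varepsilon,\delta_1+\delta_2)$-optimal point or correctly reports infeasibility.*

*Proof.* By Theorem 2.2, only Assumption 3 and Condition (8) remain to be checked.

Fix a node and $N$. Rule (c) adds finitely many cuts. If (b) is applied to the same pipe at $\xi$ and later at a solution $(p_{in}',\xi')$, then

$$
p^\ell(\xi)-K\|\xi'-\xi\|\le p'_{in}<p^\ell(\xi')-\delta_1\le p^\ell(\xi)+K\|\xi'-\xi\|-\delta_1 .
$$

So these points are more than $\delta_1/(2K)$ apart, and the bounded set $R$ contains only finitely many of them. This proves Assumption 3.

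On an infinite path, (a) applies at most once per pipe. If (c) returns "branch", then

$$
p^u(\tilde\xi)+\delta_1<\tilde p_{in}\le\hat p^u(\tilde\xi)\le\max_Rp^u\le p^u(\tilde\xi)+K\operatorname{diam}R,
$$

which by (6) is impossible for large $k$. Thus Algorithm 1 eventually always returns in Line 4, which is (8). ∎

## 4. Outlook

In this paper, we have reproved the termination theorem of [5] under its original hypotheses, together with its application to horizontal pipes. We have not treated pipes with height differences [5, Section 4.4]. Their equation is also positively homogeneous in pressure and flow, so the scaling of Section 3 may shorten that analysis as well.

## REFERENCES

[1] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[2] A. Göß, A. Martin, S. Pokutta, and K. Sharma, *Norm-induced cuts: Outer approximation for Lipschitzian constraint functions*, arXiv:2403.11546, 2024.

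[3] J. Grübel, R. Krug, M. Schmidt, and W. Wollner, *A successive linear relaxation method for MINLPs with multivariate Lipschitz continuous nonlinearities*, arXiv:2208.06444, 2022.

[4] M. Gugat, F. M. Hante, M. Hirsch-Dick, and G. Leugering, *Stationary states in gas networks*, Netw. Heterog. Media, 10 (2015), pp. 295–320.

[5] O. Habeck, M. E. Pfetsch, and S. Ulbrich, *Global optimization of mixed-integer ODE constrained network problems using the example of stationary gas transport*, SIAM J. Optim., 29 (2019), pp. 2949–2985.

[6] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd ed., Springer, Berlin, 1996.

[7] J. E. Kelley, Jr., *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., 8 (1960), pp. 703–712.

[8] P. Kirst and C. Füllner, *On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination*, Comput. Optim. Appl., 2025, https://doi.org/10.1007/s10589-025-00652-5.

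[9] M. Locatelli and F. Schoen, *Global Optimization*, SIAM, Philadelphia, 2013.

[10] I. Papamichail and C. S. Adjiman, *Proof of convergence for a global optimization algorithm for problems with ordinary differential equations*, J. Glob. Optim., 33 (2005), pp. 83–107.

[11] M. Schmidt, M. Sirvent, and W. Wollner, *A decomposition method for MINLPs with Lipschitz continuous nonlinearities*, Math. Program., 178 (2019), pp. 449–483.
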